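# The neural networks with Clifford weights at finite width and the fragmentation of Fermi statistics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A neural network whose $H$ output weights carry anticommuting matrices obeys fermionic Wick rules when $H\to\infty$ with the number $N$ of fields fixed. In this paper, we determine its exchange statistics for all $N$ and $H$. We decompose the product of $N$ outputs into permutation symmetry types, measuring each leg with the network's own two-point function. For every realisation with linearly independent neurons, the weights of these types are generated exactly by a growing Young diagram in which only rows of equal parity repel. We then prove the following limits in probability as $H\to\infty$. When $N/H\to c\in(0,\infty)$, the single column of Fermi statistics breaks into infinitely many macroscopic columns, of lengths $H\cos^2\theta_j$ with $\theta_j+c\tan\theta_j=j\pi/2$. The diagram has a Lorentzian outline for $H\ll N\ll H^2$, is governed by a cubic curve for $N\sim H^2$, and has semicircular row statistics for $N\gg H^2$. At fixed $H\ge2$ and $N\to\infty$, the rows fluctuate as eigenvalues of the traceless Gaussian orthogonal ensemble. The case $H=3$ gives the permutation symmetry content of the AKLT spin chain.

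## 1. Introduction

In neural-network quantum field theory (NN-QFT), a wide random network with scalar weights defines a free Bose field [1]. Huang and Zhou [2] attached a Clifford generator to each output weight of a complex-valued network,

$$f(\boldsymbol x)=\sum_{h=1}^H u_h(\boldsymbol x)\gamma_h,\qquad u_h(\boldsymbol x)=\frac{\phi_h}{\sqrt H}\,\mathrm e^{\boldsymbol x\cdot\boldsymbol Q_h+V_h-\sigma_{\rm b}^2-\sigma_{\rm w}^2\boldsymbol x^2/D},\tag{1}$$

where $\phi_h,\boldsymbol Q_h,V_h$ are independent complex Gaussians and the Hermitian $d\times d$ matrices $\gamma_h$ satisfy $\{\gamma_h,\gamma_{h'}\}=2\delta_{hh'}$. With $\tau=d^{-1}\mathrm{tr}$, they showed that the ensemble average of

$$\Gamma_N(\boldsymbol x;\boldsymbol y)=\tau\big[f^\dagger(\boldsymbol x_1)\cdots f^\dagger(\boldsymbol x_N)f(\boldsymbol y_N)\cdots f(\boldsymbol y_1)\big]\tag{2}$$

tends to $\det S(\boldsymbol x_i,\boldsymbol y_j)$ as $H\to\infty$ at fixed $N$, with $S$ the averaged two-point function.

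At $H=1$ the outputs commute, so the same architecture is exactly bosonic. Frank, Halverson, Maiti and Ruehle [3], whose Grassmann networks are fermionic at every width, noted that Eq. (1) becomes fermionic only at infinite width. Other finite-width effects, on reflection positivity and clustering, are studied in [4]. We ask what lies between the Bose and Fermi ends: **which statistics do $N$ particles obey in a Clifford network of width $H$?**

A symmetry type of $N$ particles is a Young diagram $\lambda$ with $N$ boxes, with rows $\lambda_i$ and columns $\lambda'_j$. Bosons give one row and fermions give one column. The network gives a probability distribution $P_{N,H}(\lambda)$, defined in Section 2 by amputating Eq. (2) with the two-point function of the same realisation. We determine it exactly and obtain the following picture, where $H\to\infty$ in all but the last line.

| Regime | Typical diagram |
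|---|---|
| $N\ll\sqrt H$ | exactly one column |
| $N\ll H$ | one column contains almost all boxes |
| $N/H\to c>0$ | infinitely many columns of length proportional to $H$ |
| $H\ll N\ll H^2$ | Lorentzian outline |
| $N/H^2\to t>0$ | outline determined by a cubic equation |
| $N\gg H^2$ | rectangle with semicircular row deviations |
| $H\ge2$ fixed, $N\to\infty$ | rectangle with Gaussian orthogonal (GOE) fluctuations |

Two lines of earlier work are closely related. The first is parastatistics. Since $\{f(\boldsymbol x),f(\boldsymbol y)\}$ is a scalar, the outputs obey Green's para-Bose relation $[\{f,f\},f]=0$ [5], and Eq. (1) has the Clifford form of Green's ansatz used by Greenberg and Macrae [6]. Lievens, Stoilova and Van der Jeugt [7] computed the matrix elements of paraboson operators, and the product in our growth rule can be read off from their formula. We give a short independent derivation of that rule. Our main contribution is the asymptotic theory of the resulting distribution.

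The second is the study of symmetry types of random tensors. For the maximally mixed state, the limit shape at $N\sim H^2$ is due to Biane [8], and the fluctuations at fixed $H$ are those of the Gaussian unitary ensemble [9–11]. The state produced by the network is correlated: it is the $SO(H)$ matrix product state of [12], which for $H=3$ is the Affleck–Kennedy–Lieb–Tasaki (AKLT) state [13]. To our knowledge, its distribution of symmetry types has not been studied. Kuperberg [11] remarked that obtaining the GOE in this quantum setting would need a more general model, and the network supplies one. GOE limits for Jack-deformed Plancherel measures were obtained in [14].

Section 2 defines $P_{N,H}$ and derives its growth rule and generating function. Section 3 treats large width, Section 4 treats fixed width, and Section 5 is a summary. The proof of the limit shapes is given in Appendix A.

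## 2. Symmetry weights of the Clifford network

### 2.1. The amputated correlation function

Let $H\ge1$, and fix a realisation in which $u_1,\dots,u_H$ are linearly independent. In Eq. (1) this holds almost surely, because the $\boldsymbol Q_h$ are distinct and the $\phi_h$ are nonzero. Results 1–4 below use no other property of the neurons.

The two-point function of the realisation is $S_H(\boldsymbol x,\boldsymbol y)=\sum_h u_h^*(\boldsymbol x)u_h(\boldsymbol y)$. Give the one-particle space $\mathcal V=\mathrm{span}(u_h)$ the inner product whose reproducing kernel is $S_H$. This amounts to amputating each leg with $S_H$, and it makes the $u_h$ orthonormal.

Let $\mathcal C$ be the abstract Clifford algebra, with its $2^H$ ordered monomials as an orthonormal basis. A nontrivial even monomial anticommutes with each of its factors and is therefore traceless. Hence the inner product of two words of equal length in $\mathcal C$ is $\tau(a^\dagger b)$. The function $H^{-N/2}f(\boldsymbol y_N)\cdots f(\boldsymbol y_1)$ is then the unit vector

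$$\Psi_N=H^{-N/2}\sum_{h_1,\dots,h_N}u_{h_1}\otimes\cdots\otimes u_{h_N}\otimes\gamma_{h_N}\cdots\gamma_{h_1}\ \in\ \mathcal V^{\otimes N}\otimes\mathcal C.\tag{3}$$

With $\Pi_\lambda$ the projector onto symmetry type $\lambda$ under permutations of the $N$ legs, we define

$$P_{N,H}(\lambda)=\|\Pi_\lambda\Psi_N\|^2.\tag{4}$$

This distribution is the same for all such realisations, and it is supported on diagrams with at most $H$ rows.

The antisymmetric part of Eq. (3) consists of the terms with distinct labels. By the Cauchy–Binet formula, it contributes exactly $\det S_H(\boldsymbol x_i,\boldsymbol y_j)$ to $\Gamma_N$. The weight of the fermionic Wick term is thus

$$P_{N,H}(1^N)=\prod_{n=0}^{N-1}\Big(1-\frac nH\Big),\tag{5}$$

the counting factor that appears in the appendix of [2]. As $H\to\infty$, it tends to one exactly when $N=o(\sqrt H)$. Our task is to locate the remaining weight.

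For a permutation $\sigma$, put $w(\sigma)=\langle\Psi_N,\sigma\Psi_N\rangle$. Reordering a word of gamma matrices costs one sign for each exchanged pair of different labels, so

$$w(\sigma)=\mathrm{sgn}(\sigma)\,\mathbb E\,(-1)^{\#\{i<j:\ \sigma(i)>\sigma(j),\ h_i=h_j\}},\tag{6}$$

where the $h_i$ are independent and uniform on $\{1,\dots,H\}$.

These amplitudes also have an ensemble meaning. Take a network with $LH$ neurons, assign each of the $H$ matrices to $L$ of them, and let $L\to\infty$. The coefficients of the $\gamma_h$ become independent circular Gaussian fields with covariance $S/H$. The ordinary Wick theorem then gives

$$\mathbb E\,\Gamma_N=\sum_\sigma w(\sigma)\prod_iS(\boldsymbol x_{\sigma(i)},\boldsymbol y_i).\tag{7}$$

Thus $w(\sigma)$ is also the factor that replaces the Fermi sign in an infinitely wide network with only $H$ generators.

### 2.2. The exact growth rule

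Pad $\lambda$ with zeros to $H$ rows, and set $\ell_i=\lambda_i+H-i$.

**Result 1.** *For all $N\ge0$ and $H\ge1$, $P_{N,H}$ is the law at time $N$ of the Markov chain that starts from the empty diagram and adds a box to row $k$ with probability*

$$p_k(\lambda)=\frac1H\prod_{\substack{j\ne k\\ \lambda_j\equiv\lambda_k\ (\mathrm{mod}\ 2)}}\Big(1+\frac1{\ell_k-\ell_j}\Big).\tag{8}$$

Without the parity restriction, this is the familiar rule for the maximally mixed state. In terms of [7, Proposition 6] with $n=p=H$, the quantity $Hp_k$ is the squared reduced matrix element times the ratio of the hook products of the old and new diagrams.

We use Schur–Weyl duality and three standard facts. Here $\mathcal V_\nu$ is the irreducible $GL(H)$ module with diagram $\nu$.

* $\mathcal V_\lambda\otimes\Lambda^m\mathcal V$ is the sum of the $\mathcal V_\nu$ obtained by adding $m$ boxes to $\lambda$, at most one per row [15, I.5].
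* The $O(H)$-invariant subspace of $\mathcal V_\nu$ is a line if all rows of $\nu$ are even, and is zero otherwise [15, VII.3].
* The Jucys–Murphy operators $X_n=\sum_{i<n}(i\,n)$ commute. On a vector with definite symmetry types in its first $n-1$ and first $n$ legs, $X_n$ equals the content (column minus row) of the added box [16].

Identify $\mathcal C$ with $\Lambda\mathcal V$. Left multiplication by $\gamma_h$ becomes $a_h+a_h^\dagger$, the sum of the operators that remove and insert $u_h$. The group $O(H)$ acts on $\mathcal C$ by automorphisms and leaves $\Psi_N$ invariant. It therefore leaves $\psi=\Pi_\lambda\Psi_N$ invariant.

Let $I_-$ and $I_+$ be the sets of odd and even rows of $\lambda$, and put $m=|I_-|$. The only way to make all rows even by adding at most one box per row is to add a box to each row in $I_-$. By the first two facts, $\psi$ has exterior degree $m$ and has $GL(H)$ type

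$$2\mu,\qquad \mu_i=\lceil\lambda_i/2\rceil.\tag{9}$$

Adding one field gives

$$\Pi_\lambda\Psi_{N+1}=H^{-1/2}\sum_hu_h\otimes a_h\psi+H^{-1/2}\sum_hu_h\otimes a_h^\dagger\psi,\tag{10}$$

where $u_h$ occupies leg $N+1$. The two terms have different exterior degrees, so they contribute separately to the expectation of $(z-X_{N+1})^{-1}$.

For the first term, regard $\psi$ as a tensor with $N+m$ legs that is antisymmetric in the last $m$. The term is then $\sqrt{m/H}\,\psi$, and it vanishes if $m=0$. Put

$$R_j=(z-X_{N+j})^{-1},\qquad F_j=\prod_{i<j}(1+R_i),$$

and let $s_j$ exchange legs $N+j$ and $N+j+1$. The relation $s_jX_{N+j+1}=X_{N+j}s_j+1$ implies

$$s_jR_{j+1}=R_js_j+R_jR_{j+1}.$$

Multiply by $F_j$, which commutes with $s_j$, and take the expectation in $\psi$. Since $s_j\psi=-\psi$, we get $\langle R_jF_j\rangle=\langle R_{j+1}F_{j+1}\rangle$ for $1\le j<m$. Summing $R_jF_j=F_{j+1}-F_j$ over $j\le m$ now yields

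$$m\langle\psi,R_1\psi\rangle=\langle\psi,(F_{m+1}-1)\psi\rangle=\|\psi\|^2\Big[\prod_{i\in I_-}\Big(1+\frac1{z-\kappa_i}\Big)-1\Big],\tag{11}$$

with $\kappa_i=\lambda_i+1-i$. The last step holds because $F_{m+1}$ is symmetric in $X_{N+1},\dots,X_{N+m}$, whose eigenvalues are the contents of the boxes of $2\mu/\lambda$ in some order.

For the second term, let $\star$ be right multiplication by $\gamma_1\cdots\gamma_H$ in $\mathcal C$. It is unitary, commutes with left multiplication, and sends degree $m$ to $H-m$. Hence $\star a_h^\dagger=a_h\star$.

The vector $\star\psi$ transforms under $O(H)$ by the determinant. Since $\mathcal V_\nu\otimes\det=\mathcal V_{\nu+1^H}$, its $GL(H)$ type has all $H$ rows odd. That type is obtained by adding a box to each row in $I_+$, so the calculation above applies to $\star\psi$ with $I_+$ in place of $I_-$.

Combining the two terms, we obtain

$$\sum_k\frac{\|\Pi_{\lambda+e_k}\Pi_\lambda\Psi_{N+1}\|^2}{z-\kappa_k}=\frac{P_{N,H}(\lambda)}H\sum_\pm\Big[\prod_{i\in I_\pm}\Big(1+\frac1{z-\kappa_i}\Big)-1\Big],\tag{12}$$

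where $\lambda+e_k$ has one more box in row $k$. The residue at $\kappa_k$ is $P_{N,H}(\lambda)p_k(\lambda)$. Since $P_{N+1,H}(\nu)=\sum_\lambda\|\Pi_\nu\Pi_\lambda\Psi_{N+1}\|^2$, Result 1 follows.

### 2.3. The generating function

Let $v$ be a unit $O(H)$-invariant vector in $\mathcal V_{2\mu}$. For diagonal $g$, one has $\langle v,gv\rangle=\Omega_\mu(g^2)$, where

$$\Omega_\mu(Y)=\int_{O(H)}\prod_{k=1}^H\Delta_k(UYU^{\mathsf T})^{\mu_k-\mu_{k+1}}\,\mathrm dU\tag{13}$$

is the normalised zonal polynomial [15, VII.3], [17, Ch. XI]. Here $\Delta_k$ is the $k$th leading principal minor and $\mu_{H+1}=0$.

We compute $\langle\Psi_N,g\Psi_N\rangle$ in two ways. Equation (9) gives a mixture of zonal polynomials. Directly, a term of Eq. (3) in which label $h$ occurs $n_h$ times is an eigenvector of $g$ with eigenvalue $\prod_hg_h^{2\lceil n_h/2\rceil}$. Therefore, for diagonal $Y$,

$$\sum_\lambda P_{N,H}(\lambda)\,\Omega_{\lceil\lambda/2\rceil}(Y)=\mathbb E\prod_{h=1}^HY_{hh}^{\lceil n_h/2\rceil},\tag{14}$$

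where $(n_h)$ is multinomial with $N$ trials and equal probabilities.

## 3. The statistics in the large-width limit

### 3.1. The fragmentation of the Fermi column

**Result 2.** *Let $N,H\to\infty$ with $N/H\to c\in(0,\infty)$. For $j\ge1$, define $\theta_j\in(0,\pi/2)$ by $\theta_j+c\tan\theta_j=j\pi/2$. Then, in probability under $P_{N,H}$,*

$$\sum_{j\ge1}\Big|\frac{\lambda'_j}N-\frac{\cos^2\theta_j}c\Big|\longrightarrow0.\tag{15}$$

*If instead $N/H\to0$, then $\lambda'_1/N\to1$ in probability.*

For example, at $N=H$ the first four columns contain about $57.5\%$, $19.5\%$, $7.9\%$ and $4.0\%$ of the particles.

To prove this, consider a permutation $\sigma$ that moves $k$ points. In Eq. (6), their labels are distinct except with probability $\mathcal O(k^2/H)$. Condition on distinct labels. Each fixed point $j$ then contributes an independent sign with mean $1-2r_j/H$, where $r_j\le k$ counts the points $i$ for which $j$ lies strictly between $i$ and $\sigma(i)$.

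We have $\sum_jr_j=\sum_i|i-\sigma(i)|+\mathcal O(k^2)$. Also, $|\prod_j(1-x_j)-\mathrm e^{-\sum_jx_j}|\le\max_jx_j$ whenever $0\le x_j\le1/2$. Hence, uniformly in $N$,

$$w(\sigma)=\mathrm{sgn}(\sigma)\prod_i\mathrm e^{-2|i-\sigma(i)|/H}+\mathcal O(k^2/H).\tag{16}$$

The Fermi sign thus has a coherence length $H/2$, measured along the operator product.

Let $K_c$ be the operator on $L^2[0,1]$ with kernel $\mathrm e^{-2c|s-s'|}$, for $c\ge0$. It is positive and has trace one. The average of $\sigma$ over its conjugacy class acts on type $\lambda$ as the normalised character $\hat\chi_\lambda(\sigma)$. If the nontrivial cycles have fixed lengths $k_1,\dots,k_r$, averaging Eq. (16) over their positions gives a Riemann sum, and

$$\mathbb E\,\hat\chi_\lambda(\sigma)\longrightarrow\prod_{a=1}^r(-1)^{k_a-1}\,\mathrm{Tr}\,K_c^{k_a}.\tag{17}$$

We now use the character asymptotics of Vershik and Kerov [18,19]. Set

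$$\alpha_i=\frac{(\lambda_i-i+\frac12)_+}N,\qquad\beta_i=\frac{(\lambda'_i-i+\frac12)_+}N,\qquad T_k=\sum_i\alpha_i^k+(-1)^{k-1}\sum_i\beta_i^k.$$

Then $\hat\chi_\lambda(\sigma)=\prod_aT_{k_a}+o(1)$, uniformly in $\lambda$. Moreover, the $T_k$ with $k\ge2$ are continuous and separate points on the Thoma simplex. This is the compact space of pairs of nonincreasing nonnegative sequences with total sum at most one, in the product topology.

Equation (17), applied to one and to two $k$-cycles, gives $T_k\to(-1)^{k-1}\mathrm{Tr}K_c^k$ in mean square. By compactness, $\alpha_j\to0$ and $\beta_j$ tends to the $j$th eigenvalue of $K_c$, in probability. The same limit holds for $\lambda'_j/N$. Both these numbers and the eigenvalues sum to one, so the convergence holds in $\ell^1$.

It remains to diagonalise $K_c$. For $c=0$ it has rank one. For $c>0$, it equals $4c(4c^2-\partial_s^2)^{-1}$ with boundary conditions $\varphi'(0)=2c\varphi(0)$ and $\varphi'(1)=-2c\varphi(1)$. Its eigenfunctions are $\sin(\omega s+\theta)$, with $\omega=2c\tan\theta$ and $\omega+2\theta=j\pi$. The eigenvalues are $4c/(4c^2+\omega^2)=c^{-1}\cos^2\theta$, which proves Result 2.

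These are the column lengths of ordinary fermions carrying an unobserved flavour with density matrix $K_c$. Here the flavour is the position of a field within the product.

### 3.2. The limit shapes beyond the Fermi regime

**Result 3.** *Let $H\to\infty$ and $N/H\to\infty$. The following limits hold in probability under $P_{N,H}$.*

*(a) If $N/H^2\to0$, then for each fixed $s\in(0,1)$,*

$$\frac HN\lambda_{\lceil sH\rceil}\longrightarrow\frac2\pi\sqrt{\frac{1-s}s}.\tag{18}$$

*(b) If $N/H^2\to t\in(0,\infty)$, the empirical distribution of the $\ell_i/H$ converges weakly to a compactly supported density $\rho_t$. The function $W(z)=\exp\big[\frac12\int\rho_t(y)\,\mathrm dy/(z-y)\big]$ is the solution, tending to $1$ at infinity, of*

$$z=\frac{W^2}{W^2-1}+tW.\tag{19}$$

*(c) If $N/H^2\to\infty$, the empirical distribution of the $(\lambda_i-N/H)/\sqrt N$ converges weakly to the density $\pi^{-1}\sqrt{2-x^2}$ on $[-\sqrt2,\sqrt2]$.*

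The proof is in Appendix A. It rests on a separation of time scales: the parities of the rows equilibrate within order $H$ steps, while their positions need order $H^2$ steps to move macroscopically.

Read along columns, Eq. (18) is the Lorentzian $s=(1+\pi^2v^2/4)^{-1}$. Here $s$ is the column height in units of $H$, and $v$ is the column index in units of $N/H$.

The density in (b) is explicit. The $\ell_i$ are distinct integers, so $\rho_t\le1$, and $W$ lies in the first quadrant for $\mathrm{Im}\,z<0$. As a function of real $W$, the right side of Eq. (19) increases from $-\infty$ to $\infty$ on $(-\infty,-1)$. It has range $(-\infty,y_-]$ on $(-1,1)$, with $y_->0$, and range $[y_+,\infty)$ on $(1,\infty)$. The cubic therefore has nonreal roots exactly for $y_-<z<y_+$. Stieltjes inversion shows that the support is $[y_-,y_+]$ and that

$$\rho_t(y)=\frac2\pi\arg W_y,\tag{20}$$

where $W_y$ is the root at $z=y$ in the upper half-plane.

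Since $y_->0$, the fraction of empty rows tends to zero for every $t>0$. For the maximally mixed state, a positive fraction of rows stays empty until $t=1$ [8]. That transition is absent in the network.

## 4. The orthogonal ensemble at fixed width

**Result 4.** *Fix $H\ge2$ and let $N\to\infty$. Under $P_{N,H}$, the vector $\zeta_i=(\lambda_i-N/H)/\sqrt{N/H}$ converges in law to the distribution on $\{\zeta_1\ge\dots\ge\zeta_H,\ \sum_i\zeta_i=0\}$ with density proportional to*

$$\prod_{i<j}(\zeta_i-\zeta_j)\,\exp\Big(-\frac12\sum_i\zeta_i^2\Big).\tag{21}$$

We first show tightness. By the $z^{-2}$ coefficient of Eq. (12), the box added to a diagram with $n$ boxes has mean content $(n-|I_+||I_-|)/H\le n/H$. The total content of $\lambda$ is $\frac12\sum_i[\lambda_i^2-(2i-1)\lambda_i]$. Hence $\mathbb E\sum_i\lambda_i^2\le N^2/H+2HN$, that is, $\mathbb E\sum_i\zeta_i^2\le2H^2$.

Put $\varepsilon=\sqrt{H/N}$, and take $Y=\mathrm e^{2\mathrm i\varepsilon A}$ in Eq. (14), with $A$ real, diagonal and traceless. By the multinomial central limit theorem, the right side tends to $\exp(-\frac12\mathrm{tr}A^2)$.

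On the left side, $\Delta_H=1$, and uniformly in $U$,

$$\Delta_k(UYU^{\mathsf T})=\exp\Big[2\mathrm i\varepsilon\sum_{j\le k}(UAU^{\mathsf T})_{jj}+\mathcal O(\varepsilon^2)\Big].$$

The total error in the exponent of Eq. (13) is thus $\mathcal O(\varepsilon^2(\mu_1-\mu_H))$. Using $2\varepsilon\mu_j=\zeta_j+\varepsilon N/H+\mathcal O(\varepsilon)$ and $\mathrm{tr}A=0$, we obtain, uniformly for bounded $\zeta$,

$$\Omega_\mu(Y)=\int_{O(H)}\exp\big[\mathrm i\,\mathrm{tr}\big(AU^{\mathsf T}\mathrm{diag}(\zeta)U\big)\big]\,\mathrm dU+\mathcal O(\varepsilon).\tag{22}$$

Since $|\Omega_\mu(Y)|\le1$ for unitary diagonal $Y$, tightness allows us to average over $\lambda$.

Let $M=U^{\mathsf T}\mathrm{diag}(\zeta)U$, with $U$ an independent Haar matrix. We have shown that $\mathbb E\,\mathrm e^{\mathrm i\,\mathrm{tr}AM}\to\exp(-\frac12\mathrm{tr}A^2)$. Orthogonal invariance extends this to every traceless real symmetric $A$. By Lévy's continuity theorem, $M$ converges to the traceless GOE, whose eigenvalue density is Eq. (21). This proves Result 4.

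For $H=3$, tracing $\mathcal C$ out of Eq. (3) gives the state of $N$ consecutive sites of the infinite AKLT chain [12,13]. The $SU(3)$ highest weight of a long AKLT block therefore fluctuates like the spectrum of a traceless real symmetric $3\times3$ Gaussian matrix. Independent sites with the same one-site state give Eq. (21) with the Vandermonde factor squared [9–11].

## 5. Summary

We have determined the permutation symmetry of products of Clifford network outputs at every width. The fermionic Wick term carries almost all the weight only for $N\ll\sqrt H$, although almost all particles remain in one column for $N\ll H$. At $N\sim H$ that column fragments according to the spectrum of an exponential kernel. For larger $N$, the parity rule in Eq. (8) produces three explicit limit shapes, and at fixed width the fluctuations are those of the GOE.

These results concern correlators amputated separately in each realisation, or the infinitely wide network of Eq. (7). The unamputated ensemble average of Eq. (1) at finite width also involves higher moments of the activation, which we have not analysed. Result 3 describes the bulk of the diagram. The behaviour of its extreme rows as $H\to\infty$ remains open.

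## Appendix A. Parity relaxation and the limit shapes

We prove Result 3 from Eq. (8). The use of product generating functions and martingales follows the treatment of nonintersecting walks in [20]; the additional step here is the relaxation of the parities. For $N\sim H^2$, Eq. (14) is also a Jack generating function of the kind studied in [21]. The argument below covers all three regimes.

Throughout, $H\to\infty$ and $N/H\to\infty$. Put

$$\delta=1/H,\qquad\epsilon=(1+N/H^2)^{-1/2},\qquad\eta=\epsilon\delta,$$

so that $N\eta^2=1-\epsilon^2\le1$. At time $n\le N$ of the chain, define

$$\xi_i=\eta(\ell_i-n\delta),\qquad m_k=\delta\sum_i\xi_i^k,\qquad\tilde m_k=\delta\sum_i(-1)^{\lambda_i}\xi_i^k,\qquad M_k=1+\delta\sum_i|\xi_i|^k.$$

We use the formal series $G=\sum_{k\ge0}m_kz^{-k-1}$, $\tilde G=\sum_{k\ge0}\tilde m_kz^{-k-1}$ and $G_\pm=(G\pm\tilde G)/2$. Constants may depend on the order of a moment, but not on $n$, $N$ or $H$.

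**One step.** Let $q_k^\pm=\sum_{i\in I_\pm}p_i\xi_i^k$. Partial fractions and Eq. (8) give

$$\sum_{k\ge0}q_k^\pm z^{-k-1}=\frac1\epsilon\Big[\prod_{i\in I_\pm}\Big(1+\frac\eta{z-\xi_i}\Big)-1\Big]=\frac{\mathrm e^{\epsilon(G_\pm+\eta\mathcal R_\pm)}-1}\epsilon,\tag{A.1}$$

where

$$\mathcal R_\pm=\sum_{r\ge2}\frac{(-1)^{r-1}}r\,\eta^{r-2}\,\delta\sum_{i\in I_\pm}(z-\xi_i)^{-r}.$$

The coefficient of $z^{-k-1}$ in Eq. (A.1) is a polynomial in $\epsilon$, $\eta$ and the $m_j,\tilde m_j$. In each monomial the indices $j$ sum to at most $k$, so Jensen's inequality bounds the monomial by $M_k$. With $\Phi(g)=(\mathrm e^{\epsilon g}-1-\epsilon g)/\epsilon^2$, it follows that

$$q_k^\pm=[z^{-k-1}]\big(G_\pm+\epsilon\Phi(G_\pm)\big)+\mathcal O(\eta M_k),\qquad q_k^\pm=\mathcal O(M_k).\tag{A.2}$$

In one step, every $\xi_i$ decreases by $\eta\delta$. The growing row, denoted by $*$, also gains $\eta$ and changes parity. In terms of the values before the step,

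$$\Delta m_k=k\eta\delta(\xi_*^{k-1}-m_{k-1})+\mathcal O\big(\eta^2\delta(M_k+|\xi_*|^k)\big),\tag{A.3}$$

$$\Delta\tilde m_k=-2\delta(-1)^{\lambda_*}\xi_*^k+\mathcal O\big(\eta\delta(M_k+|\xi_*|^k)\big).\tag{A.4}$$

Let $\mathbb E_n$ denote expectation given the chain up to time $n$. For even $k$, we have $\mathbb E_n|\xi_*|^k=q_k^++q_k^-=\mathcal O(M_k)$. Since $\eta\delta\epsilon=\eta^2$, Eqs. (A.2) and (A.3) give

$$\mathbb E_n\Delta m_k=k\eta^2[z^{-k}]\big(\Phi(G_+)+\Phi(G_-)\big)+\mathcal O(\eta^2\delta M_{2\lceil k/2\rceil}).\tag{A.5}$$

For even $k$, the right side is $\mathcal O(\eta^2(1+m_k))$. Because $m_k(0)\le1$ and $N\eta^2\le1$, Gronwall's inequality bounds $\mathbb Em_k$ uniformly. By Jensen's inequality, all the moments, and $\xi_*$ itself, are then uniformly bounded in every $L^r$ with $r<\infty$.

**Relaxation of the parities.** The series $\Phi(g)$ starts at order $g^2$, and $\Phi(G_+)-\Phi(G_-)$ vanishes when $\tilde G=0$. Therefore

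$$q_k^+-q_k^-=\tilde m_k+\sum_{j<k}\tilde m_jB_{jk}+\mathcal O(\eta M_k),$$

where the $B_{jk}$ are polynomials in $\epsilon$ and the moments. Put $b_k(n)=\mathbb E\tilde m_k(n)^2$. Equation (A.4) and the Cauchy–Schwarz inequality yield

$$b_k(n+1)\le(1-4\delta)b_k(n)+C\delta\sum_{j<k}\sqrt{b_j(n)}+C\delta^2.$$

For $H\ge4$, iterating this and using induction on $k$ gives $b_k(n)\le C(\mathrm e^{-2^{-k}n\delta}+\delta^{2^{-k}})$. Consequently

$$\frac1N\sum_{n<N}\|\tilde m_k(n)\|_{L^2}\le C\Big(\frac HN+\delta^{2^{-k-1}}\Big)\longrightarrow0.\tag{A.6}$$

**The slow equation.** Sum the increments of $m_k$. By Eq. (A.3), the martingale part has variance $\mathcal O(N\eta^2\delta^2)=\mathcal O(\delta^2)$. By Eq. (A.6), we may replace $G_\pm$ by $G/2$ in the drift. Thus, in $L^1$ and uniformly for $n\le N$,

$$m_k(n)=\frac{\epsilon^k}{k+1}+2k\eta^2\sum_{l<n}[z^{-k}]\Phi\big(G(l)/2\big)+o(1).\tag{A.7}$$

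The sum involves only moments of order less than $k$. Define polynomials $\bar m_k(s)$ recursively by

$$\bar m_k(0)=\frac{\epsilon^k}{k+1},\qquad\partial_s\bar m_k=2k[z^{-k}]\Phi(\bar G/2),\qquad\bar G=\sum_k\bar m_kz^{-k-1}.$$

Induction on $k$, with the $L^r$ bounds controlling products, shows that $m_k(n)-\bar m_k(n\eta^2)\to0$ in $L^1$, uniformly in $n$.

The recursion is equivalent to

$$\partial_s\bar G+\frac{\mathrm e^{\epsilon\bar G/2}-1}\epsilon\,\partial_z\bar G=0,\qquad\bar G\big|_{s=0}=\frac1\epsilon\log\frac z{z-\epsilon}.$$

The inverse function $z(\bar G,s)$ is therefore linear in $s$:

$$z=\frac\epsilon{1-\mathrm e^{-\epsilon\bar G}}+s\,\frac{\mathrm e^{\epsilon\bar G/2}-1}\epsilon.\tag{A.8}$$

For each $\epsilon\in[0,1]$, the right side is $1/\bar G$ plus a function analytic at $\bar G=0$. Hence $\bar G$ is analytic near $z=\infty$, and the limiting moments grow at most geometrically. They determine a unique compactly supported measure, so convergence of the moments implies weak convergence in probability. The final time is $s=1-\epsilon^2$.

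**Part (b).** Here $\epsilon^2\to1/(1+t)$ and $\ell_i/H=\xi_i/\epsilon+N/H^2$. Under this change of variable, $W=\mathrm e^{\epsilon\bar G/2}$ and Eq. (A.8) becomes Eq. (19). The limit has a density because the points $\ell_i/H$ are separated by at least $1/H$.

**Part (c).** Here $\epsilon\to0$, and Eq. (A.8) becomes $z=1/\bar G+\bar G/2$. This is the semicircle law of variance $1/2$. The claim follows from $\xi_i=\eta(\lambda_i-N/H)+\mathcal O(\epsilon)$ and $\eta\sqrt N\to1$.

**Part (a).** Here $\epsilon\to1$, so $m_j(n)\to1/(j+1)$ uniformly for $n\le N$. We record where the boxes are added. The averages over $n<N$ of $\xi_*^k$ and of $q_k^++q_k^-$ differ by a martingale term of variance $\mathcal O(1/N)$. Equations (A.2) and (A.6) therefore give

$$\frac1N\sum_{n<N}\xi_*(n)^k\longrightarrow[z^{-k-1}]\,2\sqrt{\frac z{z-1}}=\frac2\pi\int_0^1y^k\sqrt{\frac y{1-y}}\,\mathrm dy.\tag{A.9}$$

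The box in row $i$ and column $j$ is added at $\xi_*=\epsilon[1-(i-j+1)/H-n/H^2]$. Hence the distribution of $(i-j)/H$ over the boxes converges to the density $\frac2\pi\sqrt{(1-s)/s}$ on $(0,1)$.

Fix $r>0$. A box with $j>rH$ has $i\le N/j=o(H)$, so $(i-j)/H<-r/2$ for large $H$. Such boxes form a vanishing fraction, and $i/H$ therefore has the same limiting distribution.

Thus the integrals of $s\mapsto(H/N)\lambda_{\lceil sH\rceil}$ over intervals converge to those of $\frac2\pi\sqrt{(1-s)/s}$. The former function is nonincreasing, so its value at $s$ lies between its averages over short intervals to the right and left of $s$. The limit is continuous on $(0,1)$, and Eq. (18) follows.
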